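# Linearized ADM for Structured Analysis Dictionary Learning: Generic Linear Convergence for Every Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear convergence rate is established for the linearized alternating direction method that Tang, Panahi, Krim and Dai proposed for Structured Analysis Dictionary Learning (SADL). Their theorem requires a large penalty and shows that the iterates approach the set of stationary points. We prove that the iterates converge to a single stationary point for every positive penalty. For every training set and all positive tuning parameters, the convergence is linear from every initialization, provided that the structure matrix avoids the zero set of one nonzero polynomial. For a prescribed structure matrix, the same rate holds for almost all features in an explicit regime. The main tool is a general theorem: a quadratic function plus a generically tilted smooth function of a quadratic map has Łojasiewicz exponent 1/2 at all of its critical points. An instance whose error has exact order $1/k$ shows that genericity cannot be removed.

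**Index Terms**—Analysis dictionary learning, linearized ADM, linear convergence, Łojasiewicz exponent, Morse–Bott functions.

## I. Introduction

Analysis dictionaries are attractive for classification because a new signal is encoded by one matrix product. The computational burden therefore lies in the training. In Structured Analysis Dictionary Learning (SADL), Tang *et al.* [1] train a dictionary, sparse codes, a structuring transformation and a linear classifier together. The resulting problem has an $\ell_1$ term, a bilinear constraint and a trilinear constraint. They solve it by a linearized alternating direction method (ADM) [2].

The main theorem of [1] states that the distance from the iterates to the stationary set tends to zero. It requires small steps and a penalty $\mu\ge\sqrt2\max\{\rho_1,\rho_2\}$, where $\rho_1,\rho_2$ weight the tolerances of the two constraints. It gives neither convergence of the sequence nor a rate.

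For related methods, stronger conclusions have been derived from the Kurdyka–Łojasiewicz (KL) inequality [3], [4]. Li and Pong [5] treated linear constraints. Gao *et al.* [6] obtained convergence to a single point under multiaffine constraints, and Hien and Papadimitriou [7] allowed more general nonlinear couplings. El Bourkhissi and Necoara [8] gave rates for an inexact linearized method, and Lin *et al.* [9] did so for splittings with two nonsmooth blocks. These analyses use a sufficiently large penalty. Their rates depend on a KL exponent that is left undetermined, and linear convergence is guaranteed only if this exponent is at most 1/2. The closest result on linear convergence is due to Chao *et al.* [10]. For multi-affine quadratic constraints, they proved an $o(1/k)$ rate for the Lagrangian values, and a linear rate when the quadratic part of the constraints is small relative to the linear part.

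There are two main strategies for determining the exponent. The first relies on calculus rules, such as those of Li and Pong [11] and Yu *et al.* [12]. Josz and Ouyang [13] added rules based on constant rank and symmetry. They also used Sard's theorem to treat global minima with zero residual for generic data. These results do not cover all stationary points of SADL, where the residuals are nonzero and the factors may be rank deficient. The second strategy adds a generic linear function of *all* variables to the objective, as in Drusvyatskiy *et al.* [14]. The data of SADL do not supply such a perturbation. Changing the structure matrix, for example, only tilts the product of two factors.

We show that tilting the product is enough, because the product is a quadratic map. The proof separates the multipliers according to the rank of an associated matrix, and applies Sard's theorem to each piece. Rank counting for generic costs is familiar from semidefinite programming [15]. To our knowledge, the resulting exponent theorem for arbitrary quadratic maps is new.

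Our contributions are as follows.

- The lower bound on the penalty is removed. For all data and every $\mu>0$, the iterates have finite length and converge at least at a polynomial rate.
- Linear convergence from every initialization is proved for generic instances. For a generic structure matrix, no smallness, second-order, rank or strict complementarity condition is needed.
- The exponent 1/2 is established for generic tilts of any smooth function of a quadratic map.
- An instance with error of exact order $1/k$ is constructed, so no linear rate holds for all data.

Sections II and III recall the model and the algorithm. Section IV states the results, and Section V presents the slow instance and a comparison with earlier guarantees. Section VI concludes. The proofs are in the appendices.

## II. Structured Analysis Dictionary Learning

### A. Notation

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a matrix or a tuple of matrices, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The derivative of a map $\Phi$ is $D\Phi$, and a superscript $*$ denotes an adjoint. *Smooth* means $C^\infty$, and *null* means of Lebesgue measure zero.

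Let $g$ be the sum of a smooth function and a finite convex function, with subdifferential $\partial g$. We say that $g$ has *exponent* $\theta\in[1/2,1)$ at $\bar x$ if there is a constant $C$ such that

$$|g(x)-g(\bar x)|^{\theta}\le C\operatorname{dist}(0,\partial g(x))\quad\text{for all $x$ near }\bar x. \tag{1}$$

An exponent can always be increased. A smooth function has exponent 1/2 at every noncritical point.

### B. SADL Formulation

The data are a feature matrix $X\in\mathbb R^{m\times n}$, a label matrix $Y\in\mathbb R^{c\times n}$ and a structure matrix $H\in\mathbb R^{s\times n}$. In [1], $H$ is a binary block matrix chosen by the user. We allow arbitrary real data. The *tuning parameters* $\lambda_1,\lambda_2,\delta_1,\delta_2,\rho_1,\rho_2$ are positive, and all dimensions are fixed.

The unknown is $x=(\Omega,U,Q,W)$, where $\Omega\in\mathbb R^{r\times m}$, $U\in\mathbb R^{r\times n}$, $Q\in\mathbb R^{s\times r}$ and $W\in\mathbb R^{c\times s}$. Put

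$$h(x)=\tfrac12\|U-\Omega X\|^2+\tfrac{\lambda_2}2\|\Omega\|^2+\tfrac{\delta_1}2\|Q\|^2+\tfrac{\delta_2}2\|W\|^2,$$

$$G^{(1)}(x)=H-QU,\qquad G^{(2)}(x)=Y-WQU .$$

With $G=(G^{(1)},G^{(2)})$ and $\varepsilon=(\varepsilon^{(1)},\varepsilon^{(2)})$, the SADL problem is

$$\min_{x,\varepsilon}\ h(x)+\lambda_1\|U\|_1+\sum_{i=1}^2\tfrac{\rho_i}2\|\varepsilon^{(i)}\|^2\quad\text{s.t.}\quad G(x)=\varepsilon. \tag{2}$$

Eliminating $\varepsilon$ gives the objective

$$F(x)=f(x)+\lambda_1\|U\|_1,\qquad f(x)=h(x)+\sum_{i=1}^2\tfrac{\rho_i}2\|G^{(i)}(x)\|^2 .$$

## III. Algorithmic Solution

Let $\Theta=(x,\varepsilon,Z)$, with multipliers $Z=(Z^{(1)},Z^{(2)})$. The augmented Lagrangian of (2) is $L=L_s+\lambda_1\|U\|_1$, where

$$L_s=h(x)+\sum_{i=1}^2\Big[\tfrac{\rho_i}2\|\varepsilon^{(i)}\|^2+\langle Z^{(i)},G^{(i)}(x)-\varepsilon^{(i)}\rangle+\tfrac\mu2\|G^{(i)}(x)-\varepsilon^{(i)}\|^2\Big].$$

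Its set of feasible stationary points is

$$S=\{\Theta:\ \varepsilon=G(x),\ \ Z^{(i)}=\rho_i\varepsilon^{(i)}\ (i=1,2),\ \ 0\in\partial F(x)\}.$$

We study the iteration for which the theorem of [1] is proved, namely the one in its appendix. (The formulas for $\varepsilon$ and $Z$ printed in Section III of [1] differ from those of that appendix.) Below, $\operatorname{soft}_t$ is entrywise soft thresholding at level $t$, and each gradient is evaluated at the latest values of all variables.

> **Algorithm 1: Linearized ADM for SADL [1]**
>
> **Input:** $\Theta_0$ and $\mu,\eta_U,\eta_Q,\eta_W>0$. For $k=0,1,\dots$:
>
> 1. $U_{k+1}=\operatorname{soft}_{\lambda_1/(\mu\eta_U)}\big(U_k-\nabla_UL_s/(\mu\eta_U)\big)$.
> 2. $Q_{k+1}=Q_k-\nabla_QL_s/(\mu\eta_Q)$.
> 3. $W_{k+1}=W_k-\nabla_WL_s/(\mu\eta_W)$.
> 4. $\Omega_{k+1}=U_{k+1}X^T(XX^T+\lambda_2I)^{-1}$.
> 5. $\varepsilon^{(i)}_{k+1}=\big(Z^{(i)}_k+\mu G^{(i)}(x_{k+1})\big)/(\rho_i+\mu)$ for $i=1,2$.
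> 6. $Z_{k+1}=Z_k+\mu\big(G(x_{k+1})-\varepsilon_{k+1}\big)$.

Steps 4 and 5 minimize $L$ exactly over $\Omega$ and $\varepsilon$.

## IV. Convergence

### A. Main Result

**Theorem 1.** *Let $\mu>0$ be arbitrary, and let $\mathcal D$ be a bounded set of initial points. There exist $\eta^0,R>0$, depending only on the problem, $\mu$ and $\mathcal D$, such that the following hold for all $\eta_U,\eta_Q,\eta_W>\eta^0$.*

*1) For every $\Theta_0\in\mathcal D$, we have $\sup_k\|\Theta_k\|<R$ and $\sum_k\|\Theta_{k+1}-\Theta_k\|<\infty$. The limit $\Theta_*$ belongs to $S$, and $\|\Theta_k-\Theta_*\|=O(k^{-p})$ for some $p>0$.*

*2) If $\mathcal P(H)\ne0$, there is $\nu\in(0,1)$ such that, for every $\Theta_0\in\mathcal D$,*

$$\|\Theta_k-\Theta_*\|=O(\nu^k). \tag{3}$$

*Here $\mathcal P$ is a nonzero polynomial on $\mathbb R^{s\times n}$ that depends only on $X$, $Y$ and the tuning parameters.*

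*3) The conclusion of 2) also holds if $m\ge n$, $\rho_2^2\|Y\|_{\rm op}^2\le\rho_1\delta_2$ and $X\notin\mathcal N$. Here $\mathcal N\subset\mathbb R^{m\times n}$ is a null set that depends only on $H$, $Y$ and the tuning parameters.*

The limit and the constants hidden in $O(\cdot)$ may depend on $\Theta_0$. Part 1) contains the theorem of [1]. For large $\mu$, it is the conclusion one expects from standard KL theory, so its new feature is the range $\mu>0$.

Part 2) places no restriction on the training set, the dimensions or the tuning parameters. Since $H$ is a design choice, its hypothesis can be enforced by an arbitrarily small perturbation.

**Corollary 1.** *Fix any $X,Y,H$ and tuning parameters. For almost every $E\in\mathbb R^{s\times n}$ and all but finitely many $t\in\mathbb R$, Theorem 1, part 2), applies to the problem with structure matrix $H+tE$. Each limit satisfies the KKT conditions of the original problem (2) exactly, except that the first constraint has a residual of norm $|t|\|E\|$.*

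### B. Prescribed Structure Matrices

Part 3) applies to the binary matrices of [1] without perturbation. For one-hot labels, $\|Y\|_{\rm op}^2$ is the size of the largest class. This part is a special case of a result that holds in all dimensions.

At a stationary point $x_*$, call the entry $(i,j)$ *active* if $|(\nabla_Uf(x_*))_{ij}|=\lambda_1$. Every nonzero entry of $U_*$ is active. Call two samples $j,j'$, possibly equal, *linked* if $(i,j)$ and $(i,j')$ are both active for some atom $i$.

**Theorem 2.** *Fix $H$, $Y$ and the tuning parameters. There is a null set $\mathcal N\subset\mathbb R^{m\times n}$ such that, for $X\notin\mathcal N$, the function $F$ has exponent 1/2 at every stationary point $x_*$ satisfying:*

*(A) each sample is linked to at most $m$ samples;*

*(B) the Hessian of $f$ with respect to $(Q,W)$ is nonsingular at $x_*$.*

*Every run in Theorem 1 with such a limit satisfies (3) for some $\nu<1$. Condition (B) holds whenever $\rho_2^2\|Y-W_*Q_*U_*\|_{\rm op}^2\le\rho_1\delta_2$.*

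Condition (A) holds, for example, when each atom is active on a single class and no class has more than $m$ samples.

### C. Generic Exponent for Quadratic Maps

Both linear rates come from the following theorem.

**Theorem 3.** *Let $\mathcal E,\mathcal E'$ be Euclidean spaces. Let $q:\mathcal E\to\mathbb R$ and $\Phi:\mathcal E\to\mathcal E'$ be polynomial of degree at most two, and let $\phi$ be a smooth function on an open set $\mathcal O\subset\mathcal E'$. For all $w\in\mathcal E'$ outside a null set, the function*

$$g_w(x)=q(x)+\phi(\Phi(x))+\langle w,\Phi(x)\rangle \tag{4}$$

*has exponent 1/2 at every point of $\Phi^{-1}(\mathcal O)$. If $\phi$ is semialgebraic, the exceptional set lies in the zero set of a nonzero polynomial.*

The critical points may be nonisolated, and $D\Phi$ may change rank near them. The restriction on the degree of $\Phi$ is sharp: for every $w$, the function $\frac12x^6+wx^3$ fails to have exponent 1/2 at zero. For this reason, the trilinear term of SADL will be removed by eliminating $W$ before the theorem is applied.

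The theorem also applies to synthesis dictionary learning. Combined with Lemma 9 below, it shows that $\frac12\|X-BU\|^2+\lambda_1\|U\|_1+\frac\delta2\|B\|^2$ has exponent 1/2 at every $(B,U)$, for almost every $X$.

The results of this section are proved in Appendices A and B.

## V. Example and Comparison

### A. A Slowly Converging Instance

Let all dimensions equal one, and take

$$X=H=Y=1,\quad \rho_1=25,\quad \rho_2=1,\quad \delta_1=\tfrac{425}4,\quad \delta_2=\tfrac1{25},\quad \lambda_1=\tfrac{85}{22},\quad \lambda_2=\tfrac{17}{27}. \tag{5}$$

The point $x_*=(\frac{27}{44},1,\frac15,\frac52)$ is stationary. Let $\Theta_*$ be the corresponding element of $S$.

**Theorem 4.** *For the instance (5), every $\mu>0$ and all sufficiently large $\eta_U,\eta_Q,\eta_W$, there are initial points arbitrarily close to $\Theta_*$ whose iterates satisfy*

$$c_1/k\le\|\Theta_k-\Theta_*\|\le c_2/k\qquad(k\ge1)$$

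*for some $c_1,c_2>0$.*

This instance has binary $H$ and $Y$, and it satisfies $m\ge n$ and $\rho_2^2\|Y\|_{\rm op}^2\le\rho_1\delta_2$. Neither exceptional set in Theorem 1 can therefore be omitted. The proof is in Appendix C.

### B. Comparative Evaluation

Table I lists the guarantees discussed in Section I. Its three middle rows concern other problem classes and other variants of the method.

**Table I. Convergence guarantees under nonlinear constraints**

| Work | Penalty | Limit | Linear rate |
|---|---|---|---|
| Tang *et al.* [1] | $\mu\ge\sqrt2\max_i\rho_i$ | a set | not given |
| Gao *et al.* [6] | large | a point | not given |
| El Bourkhissi and Necoara [8] | large | a point | conditional on the KL exponent |
| Chao *et al.* [10] | large | a point | for nearly linear quadratic constraints |
| Theorem 1 | any $\mu>0$ | a point | for all $X,Y$ and generic $H$ |

## VI. Conclusion

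We proved that the linearized ADM for SADL converges for every positive penalty, and that it converges linearly from every initialization on generic instances. An explicit example shows that exceptional instances exist.

The rates are asymptotic, and the limits are stationary points that need not be minimizers. For an unperturbed binary $H$ outside the regime of Theorem 1, part 3), our linear rate is conditional on (A) and (B). Whether these conditions can be dropped for almost every $X$ remains open. The distributed algorithm of [1] is not covered.

## Appendix A. Descent and Rates for Algorithm 1

As noted in [1], Steps 5 and 6 give $Z_k^{(i)}=\rho_i\varepsilon_k^{(i)}$ for all $k\ge1$. From then on, the algorithm iterates a map $\mathcal T:z\mapsto z^+$ of the pair $z=(x,\varepsilon)$. Define

$$e=G(x)-\varepsilon,\qquad V(z)=F(x)+\tfrac12\|e\|^2,\qquad \sigma=\big(\|x^+-x\|^2+\|e\|^2\big)^{1/2}.$$

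We monitor $V$ in place of $L$. Adding a residual to a merit function is a common device (see, e.g., [9]). Here it gives a nonnegative coercive function that does not depend on $\mu$.

**Lemma 5.** *For every $\mu>0$ and $\bar V$ there is $\eta^0\ge1/\mu$ with the following property. If $\eta_U,\eta_Q,\eta_W>\eta^0$, there are $a,b>0$ such that, whenever $V(z)\le\bar V$,*

$$V(z^+)\le V(z)-a\sigma^2, \tag{6}$$

$$\operatorname{dist}(0,\partial F(x^+))+\|e^+\|\le b\sigma, \tag{7}$$

$$\sigma/b\le\|z^+-z\|\le b\sigma . \tag{8}$$

*Proof.* Substituting $Z^{(i)}=\rho_i\varepsilon^{(i)}$ in $L_s$ gives the polynomial

$$\hat L(x,\varepsilon)=f(x)+\sum_i\tfrac{\mu-\rho_i}2\|G^{(i)}(x)-\varepsilon^{(i)}\|^2 .$$

Let $\zeta_i=\rho_i/(\rho_i+\mu)\in(0,1)$ and $d=G(x^+)-G(x)$. Step 5 gives

$$e^{(i)+}=\zeta_i(e^{(i)}+d^{(i)}),\qquad \varepsilon^{(i)+}-\varepsilon^{(i)}=(1-\zeta_i)(e^{(i)}+d^{(i)}). \tag{9}$$

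Choose $R_0$ such that $V(z)\le\bar V$ implies $\|z\|\le R_0$. On the ball $\mathcal B=\{\|z\|\le R_0+3\}$, let $\beta$, $\alpha$ and $\ell$ bound $\|\nabla_x\hat L\|$, $\|\nabla^2_x\hat L\|_{\rm op}$ and $\|DG\|_{\rm op}$, respectively. Set

$$\gamma_i=\zeta_i^2+\rho_i-\mu,\qquad \kappa=\max_i\Big(\frac{\gamma_i^2}{1-\zeta_i^2}+\frac{|\gamma_i|}2\Big),$$

$$\eta^0=\mu^{-1}\max\big\{\beta+\lambda_1\sqrt{rn},\ \ \alpha/2+\kappa\ell^2+1\big\}.$$

By the first term of this maximum, each of Steps 1–3 in turn has length at most one. These steps therefore stay in $\mathcal B$. Let $\Delta$ be the norm of the change in $(U,Q,W)$. Since $G$ does not depend on $\Omega$, we have $\|d\|\le\ell\Delta$.

A proximal gradient step of size $t$ lowers $\hat L+\lambda_1\|U\|_1$ by at least $1/t-\alpha/2$ times its squared length. This is the usual combination of the descent lemma and the subgradient inequality. Step 4 minimizes a $\lambda_2$-strongly convex function. Writing $T_i=\langle e^{(i)},d^{(i)}\rangle+\frac12\|d^{(i)}\|^2$, we obtain

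$$F(x^+)-F(x)+\sum_i(\mu-\rho_i)T_i\le-(\kappa\ell^2+1)\Delta^2-\tfrac{\lambda_2}2\|\Omega^+-\Omega\|^2 .$$

By (9),

$$\tfrac12\|e^+\|^2-\tfrac12\|e\|^2=\sum_i\Big[\zeta_i^2T_i-\tfrac{1-\zeta_i^2}2\|e^{(i)}\|^2\Big].$$

When these relations are added, $T_i$ enters the bound for $V(z^+)-V(z)$ with coefficient $\gamma_i$. Young's inequality gives

$$\gamma_iT_i\le\tfrac{1-\zeta_i^2}4\|e^{(i)}\|^2+\kappa\|d^{(i)}\|^2 .$$

Hence

$$V(z^+)-V(z)\le-\Delta^2-\tfrac{\lambda_2}2\|\Omega^+-\Omega\|^2-\sum_i\tfrac{1-\zeta_i^2}4\|e^{(i)}\|^2,$$

which proves (6). In particular $\|z^+\|\le R_0$, so all points used below lie in a fixed bounded set.

Step 1 yields $\xi\in\lambda_1\partial\|U^+\|_1$ with $\xi+\nabla_U\hat L(z)=-\mu\eta_U(U^+-U)$. The gradients in Steps 2 and 3 are $O(\sigma)$, and $\nabla_\Omega\hat L(x^+,\varepsilon)=0$. Each of these gradients is evaluated within distance $\sigma$ of $(x^+,\varepsilon)$. Thus

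$$\nabla_x\hat L(x^+,\varepsilon)+(0,\xi,0,0)=O(\sigma).$$

Moreover,

$$\nabla_x\hat L(x^+,\varepsilon)-\nabla f(x^+)=\sum_i(\mu-\rho_i)DG^{(i)}(x^+)^*(e^{(i)}+d^{(i)})=O(\sigma).$$

Together with the first identity in (9), this proves (7). Both inequalities in (8) follow from the second identity in (9) and $\|d\|\le\ell\|x^+-x\|$. ∎

The iterate $\Theta_1$ is a continuous function of $\Theta_0$ and of the three step sizes. Hence $V(z_1)$ has a finite upper bound $\bar V$ over all $\Theta_0\in\mathcal D$ and all step sizes in $[0,1]$. In Theorem 1, we take the number $\eta^0$ that Lemma 5 provides for this $\bar V$. By induction, (6)–(8) hold for all $k\ge1$. The iterates are then bounded by a number $R$ that does not depend on the step sizes.

The next lemma follows the standard argument of [3], [4].

**Lemma 6.** *Let $x_*$ be a cluster point of $\{x_k\}$, and suppose that $F$ has exponent $\theta$ at $x_*$. Then $\{\Theta_k\}$ has finite length and converges to a point $\Theta_*\in S$. The error is $O(\nu^k)$ for some $\nu<1$ if $\theta=1/2$, and $O(k^{-(1-\theta)/(2\theta-1)})$ otherwise.*

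*Proof.* By (6), $\sigma_k\to0$. Hence $e_k\to0$, and $v_k=V(z_k)-F(x_*)$ decreases to zero. By (7) and closedness of the subdifferential, $0\in\partial F(x_*)$. If some $v_k$ vanishes, the sequence is constant from then on. Assume therefore that all $v_k$ are positive.

Let $B$ be a ball around $x_*$ on which (1) holds. For large $k$ with $x_k\in B$, (7) gives

$$v_k^\theta\le|F(x_k)-F(x_*)|^\theta+\|e_k\|\le C_0\sigma_{k-1}. \tag{10}$$

By (6), (10) and concavity of $v\mapsto v^{1-\theta}$,

$$\sigma_k^2\le C_1\sigma_{k-1}\big(v_k^{1-\theta}-v_{k+1}^{1-\theta}\big),\qquad C_1=\frac{C_0}{a(1-\theta)} .$$

Thus $2\sigma_k\le\sigma_{k-1}+C_1(v_k^{1-\theta}-v_{k+1}^{1-\theta})$. As long as $x_j,\dots,x_l\in B$, summation gives

$$\sum_{k=j}^l\sigma_k\le\sigma_{j-1}+C_1v_j^{1-\theta}. \tag{11}$$

Choose a large $j$ for which $\|x_j-x_*\|$ plus the right side of (11) is smaller than the radius of $B$. By induction, all later iterates stay in $B$. Then (8) and (11) give finite length. The limit lies in $S$ because $e_k\to0$ and $Z_k^{(i)}=\rho_i\varepsilon_k^{(i)}$.

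Since $a\sigma_{k-1}^2\le v_{k-1}-v_k$, (10) and (11) imply, for large $k$,

$$\|\Theta_k-\Theta_*\|=O(v_{k-1}^{1-\theta}),\qquad v_k^{2\theta}\le C_2(v_{k-1}-v_k),\qquad C_2=C_0^2/a .$$

For $\theta=1/2$, the claim follows with $\nu^2=C_2/(1+C_2)$.

For $\theta>1/2$, consider the increment $v_k^{1-2\theta}-v_{k-1}^{1-2\theta}$. If $v_k\ge v_{k-1}/2$, it is at least

$$(2\theta-1)v_{k-1}^{-2\theta}(v_{k-1}-v_k)\ge\frac{2\theta-1}{4C_2}.$$

Otherwise it is at least $(2^{2\theta-1}-1)v_1^{1-2\theta}$. Hence $v_k=O(k^{-1/(2\theta-1)})$, which gives the stated rate. ∎

## Appendix B. Proofs of Theorems 1–3

We begin with three elementary lemmas. The first is the known gradient inequality for Morse–Bott functions (see [16]). The other two are variants of the rules for partial minimization [12] and for finitely many pieces [11].

**Lemma 7.** *Let $g$ be smooth, and let $N$ be a smooth submanifold through $\bar x$ that consists of critical points of $g$. If $\ker\nabla^2g(\bar x)\subset T_{\bar x}N$, then $g$ has exponent 1/2 at $\bar x$.*

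*Proof.* The Hessian at $\bar x$ is injective on $(T_{\bar x}N)^\perp$. By continuity, there is $\gamma>0$ such that $\|\nabla^2g(p)v\|\ge2\gamma\|v\|$ for all $p\in N$ near $\bar x$ and all $v\perp T_pN$. Every $x$ near $\bar x$ can be written as $p+v$ with such a $p$ and a small such $v$. Since $g$ is locally constant on $N$, Taylor's formula gives $\|\nabla g(x)\|\ge\gamma\|v\|$ and $|g(x)-g(\bar x)|\le C\|v\|^2$. ∎

**Lemma 8.** *Let $g(u,v)$ be smooth, with $\nabla_vg(\bar u,\bar v)=0$ and $\nabla_v^2g(\bar u,\bar v)$ nonsingular. Let $v(u)$ be the local solution of $\nabla_vg=0$. If $\tilde g(u)=g(u,v(u))$ has exponent 1/2 at $\bar u$, then $g$ has exponent 1/2 at $(\bar u,\bar v)$.*

*Proof.* Put $t=\|v-v(u)\|$. Near $(\bar u,\bar v)$, nonsingularity gives $t\le C\|\nabla_vg(u,v)\|$. Taylor's formula gives $|g(u,v)-\tilde g(u)|\le Ct^2$. Since $\nabla\tilde g(u)=\nabla_ug(u,v(u))$, we also have $\|\nabla\tilde g(u)\|\le\|\nabla_ug(u,v)\|+Ct$. Therefore

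$$|g(u,v)-g(\bar u,\bar v)|\le Ct^2+C\|\nabla\tilde g(u)\|^2\le C'\|\nabla g(u,v)\|^2 .\qquad∎$$

For a sign pattern $\Sigma\in\{-1,0,1\}^{r\times n}$, let $\mathcal E_\Sigma$ be the linear space of all $x$ such that $U_{ij}=0$ whenever $\Sigma_{ij}=0$. Let $F_\Sigma$ be the restriction of $f+\lambda_1\langle\Sigma,U\rangle$ to $\mathcal E_\Sigma$. The next lemma holds for any smooth $f$. It replaces the usual assumption of strict complementarity.

**Lemma 9.** *Suppose that $F_\Sigma$ has exponent $\theta$ at $\bar x$ for every $\Sigma$ such that $\bar x\in\mathcal E_\Sigma$ and $\nabla F_\Sigma(\bar x)=0$. Then $F$ has exponent $\theta$ at $\bar x$.*

*Proof.* Let $x$ be near $\bar x$, and put $\Sigma=\operatorname{sign}U$. This pattern agrees with $\operatorname{sign}\bar U$ on the support of $\bar U$. Hence $\bar x\in\mathcal E_\Sigma$, $F_\Sigma(\bar x)=F(\bar x)$ and $F_\Sigma(x)=F(x)$.

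Every element of $\partial F(x)$ has orthogonal projection $\nabla F_\Sigma(x)$ on $\mathcal E_\Sigma$. Thus $\operatorname{dist}(0,\partial F(x))\ge\|\nabla F_\Sigma(x)\|$. The function $F_\Sigma$ has exponent $\theta$ at $\bar x$, either by hypothesis or because $\bar x$ is not critical for it. Since there are finitely many patterns, one neighborhood and one constant serve for all of them. ∎

We now turn to the central argument.

**Proof of Theorem 3.** For $y\in\mathcal E'$, the function $q+\langle y,\Phi\rangle$ has degree at most two. Its gradient therefore has the form

$$\nabla q(x)+D\Phi(x)^*y=A(y)x+b(y),$$

where $A(y)$ is symmetric, and $A$ and $b$ are affine in $y$. A point $x$ is critical for $g_w$ exactly when

$$A(y)x+b(y)=0\quad\text{for}\quad y=w+\nabla\phi(\Phi(x)). \tag{12}$$

*Step 1: the exceptional set.* For each $j$, the set of $y$ with $\operatorname{rank}A(y)=j$ and $b(y)\in\operatorname{range}A(y)$ is semialgebraic. Every semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds [18, Prop. 2.9.10]. For each of the finitely many manifolds $\mathcal Y$ obtained in this way, define

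$$\mathcal C=\{(x,y):\ y\in\mathcal Y,\ A(y)x+b(y)=0,\ \Phi(x)\in\mathcal O\}.$$

The rank of $A$ is constant on $\mathcal Y$. Hence the pseudoinverse $A(y)^\dagger$ is smooth there, and the spaces $-A(y)^\dagger b(y)+\ker A(y)$ form a smooth affine bundle over $\mathcal Y$. The set $\mathcal C$ is open in this bundle, so it is a smooth submanifold of $\mathcal E\times\mathcal E'$.

Consider the smooth map

$$\pi:\mathcal C\to\mathcal E',\qquad\pi(x,y)=y-\nabla\phi(\Phi(x)).$$

By Sard's theorem, its critical values form a null set. We exclude the union of these finitely many sets. If $\phi$ is semialgebraic, this union is a semialgebraic null set, so it lies in the zero set of a nonzero polynomial.

*Step 2: the kernel of the Hessian.* Let $w$ be outside the excluded set, and let $\bar x$ be critical for $g_w$. Define $\bar y$ by (12). Then $(\bar x,\bar y)$ lies in one of the manifolds $\mathcal C$, and $\pi(\bar x,\bar y)=w$. Write

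$$A=A(\bar y),\qquad J=D\Phi(\bar x),\qquad B=\nabla^2\phi(\Phi(\bar x)).$$

The Hessian of $g_w$ at $\bar x$ is $\Lambda=A+J^*BJ$. The tangent space $T$ of $\mathcal C$ at $(\bar x,\bar y)$ satisfies

$$\ker A\times\{0\}\ \subset\ T\ \subset\ \{(\dot x,\dot y):A\dot x+J^*\dot y=0\}. \tag{13}$$

The first inclusion holds because the fibers of the bundle are affine spaces with direction $\ker A$. The second follows by differentiating $\nabla q(x)+D\Phi(x)^*y=0$.

Let $v\in\ker\Lambda$. Since $w$ is a regular value, there is $(\dot x,\dot y)\in T$ with

$$D\pi(\dot x,\dot y)=\dot y-BJ\dot x=Jv .$$

By (13), $\Lambda\dot x+J^*Jv=A\dot x+J^*\dot y=0$. Taking the inner product with $v$ gives $\|Jv\|^2=0$. It follows that $Av=\Lambda v-J^*BJv=0$. By (13) again, $(v,0)\in T$, and $D\pi(v,0)=-BJv=0$.

*Step 3: a manifold of critical points.* The regular level set $\pi^{-1}(w)$ is a submanifold with tangent space $\ker D\pi$. It lies in the graph of the smooth map $x\mapsto w+\nabla\phi(\Phi(x))$. It therefore projects diffeomorphically onto a submanifold $N\subset\mathcal E$ through $\bar x$. By (12), all points of $N$ are critical for $g_w$. By Step 2, $\ker\Lambda\subset T_{\bar x}N$. Lemma 7 completes the proof. ∎

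The two applications use the ridge regression identity

$$\min_v\ \tfrac12\|u-\mathcal Av\|^2+\tfrac\delta2\|v\|^2=\tfrac12\big\langle u,(I+\delta^{-1}\mathcal A\mathcal A^*)^{-1}u\big\rangle, \tag{14}$$

which holds for any linear map $\mathcal A$ and any $\delta>0$.

**Lemma 10.** *Fix $X$, $Y$ and the tuning parameters. There is a nonzero polynomial $\mathcal P$ such that $F$ has exponent 1/2 at every point whenever $\mathcal P(H)\ne0$.*

*Proof.* Fix $\Sigma$. The function $F_\Sigma$ is strongly convex in $W$. By (14), its minimum over $W$ equals the constant $\frac{\rho_1}2\|H\|^2$ plus a function of the form (4) in the variables $(\Omega,U,Q)$, with

$$q=\tfrac12\|U-\Omega X\|^2+\tfrac{\lambda_2}2\|\Omega\|^2+\tfrac{\delta_1}2\|Q\|^2+\lambda_1\langle\Sigma,U\rangle,$$

$$\Phi=QU,\qquad w=-\rho_1H,$$

$$\phi(P)=\tfrac{\rho_1}2\|P\|^2+\tfrac{\rho_2}2\operatorname{tr}\Big[Y\big(I+\tfrac{\rho_2}{\delta_2}P^TP\big)^{-1}Y^T\Big].$$

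Here $\phi$ is rational and smooth, and none of $q,\Phi,\phi$ depends on $H$. Theorem 3 and Lemma 8 give a nonzero polynomial $\mathcal P_\Sigma$ such that $F_\Sigma$ has exponent 1/2 at all its critical points when $\mathcal P_\Sigma(H)\neq0$. Take $\mathcal P=\prod_\Sigma\mathcal P_\Sigma$ and apply Lemma 9. ∎

**Proof of Theorem 2.** For a pattern $\Sigma$, call the position $(j,j')$ *allowed* if $\Sigma_{ij}\Sigma_{ij'}\ne0$ for some $i$. Let $\mathcal G_\Sigma$ be the space of symmetric $n\times n$ matrices supported on allowed positions, and let $\Pi$ be the orthogonal projection onto it. Then $U^TU\in\mathcal G_\Sigma$ for all $x\in\mathcal E_\Sigma$. Call $\Sigma$ *admissible* if each column has at most $m$ allowed positions.

If $x_*$ is critical for $F_\Sigma$, every entry in the support of $\Sigma$ is active. Condition (A) then makes $\Sigma$ admissible. By Lemma 9, it suffices to find a suitable null set for each admissible $\Sigma$.

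*Step 1: elimination of $\Omega$ and $Q$.* The function $F_\Sigma$ is strongly convex in $(\Omega,Q)$. By (14), its minimum over these variables is

$$\lambda_1\langle\Sigma,U\rangle+\tfrac12\langle M(X),U^TU\rangle+\chi(U^TU,W),$$

where $M(X)=(I+X^TX/\lambda_2)^{-1}$ and

$$\chi(\Gamma,W)=\tfrac12\big\langle\tilde H,(I+\delta_1^{-1}\mathcal K)^{-1}\tilde H\big\rangle+\tfrac{\delta_2}2\|W\|^2,$$

$$\tilde H=\begin{bmatrix}\sqrt{\rho_1}H\\ \sqrt{\rho_2}Y\end{bmatrix},\qquad \tilde W=\begin{bmatrix}\sqrt{\rho_1}I\\ \sqrt{\rho_2}W\end{bmatrix},\qquad \mathcal K(P)=\tilde W\tilde W^TP\,\Gamma .$$

The function $\chi$ does not depend on $X$. It is smooth on an open subset of $\mathcal G_\Sigma\times\mathbb R^{c\times s}$ that contains all pairs with $\Gamma\succeq0$.

*Step 2: elimination of $W$.* Let $\mathcal Z$ be the set where $\nabla_W\chi=0$ and $\nabla_W^2\chi$ is nonsingular. By the implicit function theorem and second countability, $\mathcal Z$ is covered by countably many graphs of smooth local solutions $W_l:\mathcal O_l\to\mathbb R^{c\times s}$ of $\nabla_W\chi=0$, with $\mathcal O_l$ open in $\mathcal G_\Sigma$. Put $\phi_l(\Gamma)=\chi(\Gamma,W_l(\Gamma))$. This family does not depend on $X$.

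Suppose that $x_*$ is critical for $F_\Sigma$ and satisfies (B). The operator $\nabla_W^2\chi(U_*^TU_*,W_*)$ is the Schur complement of the $Q$ block in the Hessian of (B). It is therefore nonsingular, and $(U_*^TU_*,W_*)\in\mathcal Z$. By two applications of Lemma 8, it suffices that each function

$$U\mapsto\lambda_1\langle\Sigma,U\rangle+\phi_l(U^TU)+\big\langle\tfrac12\Pi M(X),U^TU\big\rangle$$

has exponent 1/2, where $U$ is supported on $\Sigma$. This is trivial for $\Sigma=0$. Otherwise, Theorem 3 with $\Phi(U)=U^TU$ shows that it holds for all $l$, provided that $\Pi M(X)$ avoids a null subset of $\mathcal G_\Sigma$ independent of $X$.

*Step 3: passage from $\Pi M(X)$ to $X$.* Consider the open set of full measure on which any $\min\{m,n\}$ columns of $X$ are linearly independent. We show that $X\mapsto\Pi M(X)$ is a submersion there. Its derivative is

$$\dot X\mapsto-\lambda_2^{-1}\,\Pi\big[M(\dot X^TX+X^T\dot X)M\big].$$

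If $B\in\mathcal G_\Sigma$ is orthogonal to the range of this map, then $XMBM=0$. Since $XM=(I+XX^T/\lambda_2)^{-1}X$, we get $XB=0$. Each column of $B$ has at most $\min\{m,n\}$ nonzero entries, so $B=0$.

The preimage of a null set under a submersion is null. This proves the assertion on the exponent, and the rate follows from Lemma 6.

*Step 4: the sufficient condition for (B).* Put $P=Q_*U_*$, $\dot P=\dot QU_*$ and $E=Y-W_*P$. The second derivative of $f$ in the direction $(\dot Q,\dot W)$ is

$$\delta_1\|\dot Q\|^2+\delta_2\|\dot W\|^2+\rho_1\|\dot P\|^2+\rho_2\|\dot WP+W_*\dot P\|^2-2\rho_2\langle E,\dot W\dot P\rangle .$$

We have $|\langle E,\dot W\dot P\rangle|\le\|E\|_{\rm op}\|\dot W\|\|\dot P\|$. If $\rho_2^2\|E\|_{\rm op}^2\le\rho_1\delta_2$, the second derivative is therefore at least

$$\delta_1\|\dot Q\|^2+\big(\sqrt{\delta_2}\|\dot W\|-\sqrt{\rho_1}\|\dot P\|\big)^2 .$$

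This vanishes only if $\dot Q=0$, in which case $\dot P=0$ and then $\dot W=0$. ∎

We can now assemble the main result.

**Proof of Theorem 1.** The numbers $\eta^0$ and $R$ were chosen after Lemma 5. Łojasiewicz's gradient inequality [17] states that a real analytic function has some exponent $\theta<1$ at each point. Each $F_\Sigma$ is a polynomial, so Lemma 9 gives the same property for $F$. Lemma 6 then proves part 1).

In part 2), $F$ has exponent 1/2 at every stationary point by Lemma 10.

In part 3), condition (A) is automatic because $n\le m$. With $P$ and $E$ as in Step 4 above, stationarity in $W$ gives $\delta_2W_*=\rho_2EP^T$. Hence

$$Y=E\big(I+\tfrac{\rho_2}{\delta_2}P^TP\big),\qquad\text{so}\qquad\|E\|_{\rm op}\le\|Y\|_{\rm op}.$$

Thus (B) holds as well. By Theorem 2, $F$ again has exponent 1/2 at every stationary point.

In both cases Lemma 6 gives (3). It remains to see that $\nu$ can be chosen independently of $\Theta_0$. The stationary points with $F\le\bar V$ form a compact set. Cover it by finitely many open balls on which (1) holds with $\theta=1/2$. By (1), a stationary point in such a ball has the same value of $F$ as its center. One constant $C_0$ therefore serves in (10) for all possible limits, and this gives one value of $\nu$. ∎

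**Proof of Corollary 1.** For almost every $E$ we have $\mathcal P(H+E)\ne0$. The polynomial $t\mapsto\mathcal P(H+tE)$ then has finitely many roots. The last assertion holds because $H$ enters the KKT conditions of (2) only through the first constraint. ∎

## Appendix C. Proof of Theorem 4

*Step 1: the objective near $x_*$.* Put $u=U>0$ and $v=5Q$. By (14), minimizing $F$ over $(\Omega,W)$ gives

$$\tilde F(u,v)=\tfrac{85}{22}u+\tfrac{17}{88}u^2+\tfrac{17}8v^2+\varphi(uv),\qquad \varphi(t)=\frac{(5-t)^2}2+\frac1{2(1+t^2)} .$$

We have $\varphi'(1)=-\frac{17}4$, $\varphi''(1)=\frac54$ and $\varphi'''(1)=0$. It follows that

$$\nabla\tilde F(1,1)=0,\qquad\nabla^2\tilde F(1,1)=\begin{bmatrix}18/11&-3\\-3&11/2\end{bmatrix}.$$

This matrix is positive semidefinite, and its kernel is spanned by $(11,6)$. Along the kernel,

$$\tilde F(1+11\tau,1+6\tau)=\tilde F(1,1)+\tfrac{2805}2\tau^3+O(\tau^4).$$

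Let $z_*=(x_*,G(x_*))$. The Hessian of $F$ in $(\Omega,W)$ is positive definite, and $V=F+\frac12\|e\|^2$. Hence $\Lambda=\nabla^2V(z_*)$ is positive semidefinite with a one-dimensional kernel.

Lift the line above to a curve through $z_*$ by choosing $\Omega,W$ optimally and setting $\varepsilon=G(x)$. The second derivative of $V$ along this curve vanishes at $z_*$, so its tangent $\xi$ spans $\ker\Lambda$. Since $\nabla V(z_*)=0$ and $\Lambda\xi=0$, changing the curve by $O(\tau^2)$ changes $V$ by only $O(\tau^4)$. Every $C^4$ curve $\gamma$ with $\gamma(0)=z_*$ and $\gamma'(0)=\xi$ therefore satisfies

$$V(\gamma(\tau))=V(z_*)+\tfrac{2805}2\tau^3+O(\tau^4). \tag{15}$$

*Step 2: the linearized iteration.* Apply Lemma 5 with $\bar V=V(z_*)+1$. The map $\mathcal T$ fixes $z_*$. It is polynomial near $z_*$, because $U_*>0$ places the argument of the thresholding strictly above the threshold. By (6)–(8) and Lipschitz continuity of $\nabla V$, there are $a',b'>0$ such that, near $z_*$,

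$$V(\mathcal Tz)\le V(z)-a'\|\mathcal Tz-z\|^2,\qquad\|\nabla V(z)\|\le b'\|\mathcal Tz-z\|. \tag{16}$$

Let $A=D\mathcal T(z_*)$. Expanding (16) at $z_*$ gives, for every vector $y$,

$$\langle\Lambda Ay,Ay\rangle\le\langle\Lambda y,y\rangle-2a'\|Ay-y\|^2,\qquad\|\Lambda y\|\le b'\|Ay-y\| .$$

Since $\Lambda\succeq0$, these inequalities imply $\ker(A-I)=\ker\Lambda=\mathbb R\xi$. Summing the first along the sequence $A^ky$ shows that $A^k(A-I)y\to0$. Thus $A$ has spectral radius less than one on the range of $A-I$, and this range is complementary to $\mathbb R\xi$.

*Step 3: a slow orbit.* We use the following case of the center manifold theorem for maps [19, Thm. 2.1], which does not require invertibility. If the derivative of a smooth map at a fixed point has a simple eigenvalue 1 and all other eigenvalues in the open unit disc, then there is a locally invariant $C^4$ curve tangent to the eigenvector of 1.

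Parametrize this curve by $\gamma$, with $\gamma(0)=z_*$ and $\gamma'(0)=\xi$. Then $\mathcal T\gamma(\tau)=\gamma(\psi(\tau))$ for small $\tau$, where $\psi(\tau)=\tau+O(\tau^2)$.

By (15), the derivative of $V\circ\gamma$ is at least a positive multiple of $\tau^2$ near zero. The second inequality in (16) then gives $|\psi(\tau)-\tau|\ge c_3\tau^2$ for some $c_3>0$. Since $V\circ\gamma$ is increasing, the first inequality in (16) gives $\psi(\tau)<\tau$ for small $\tau>0$. Hence, for small $\tau>0$,

$$0<\tau-c_4\tau^2\le\psi(\tau)\le\tau-c_3\tau^2 .$$

Start from $z_0=\gamma(\tau_0)$ with a small $\tau_0>0$, and set $Z_0^{(i)}=\rho_i\varepsilon_0^{(i)}$. Then $z_k=\gamma(\tau_k)$, where $\tau_{k+1}=\psi(\tau_k)$. The increments $1/\tau_{k+1}-1/\tau_k$ lie between two positive constants. Therefore $\tau_k$, and with it $\|\Theta_k-\Theta_*\|$, has exact order $1/k$. ∎
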